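# The Chebyshev Greedy Algorithm on Gaussian Dictionaries: Exact Asymptotics and Comparison with $\ell_1$-Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms and $\ell_1$-regularization are two standard ways of constructing sparse minimizers, and they are usually compared by experiments on random dictionaries. For regularization, the outcome of such an experiment in high dimension is known exactly. We determine it for the Chebyshev Greedy Algorithm with the least squares objective (Orthogonal Matching Pursuit), when the dimension, the size of the Gaussian dictionary, and the number of iterations grow proportionally. The error converges to a deterministic curve, given by the unique solution of a free boundary problem for a one-dimensional Brownian motion. This curve also determines the phase transition for exact recovery of sparse targets. For a generic target, we prove that the greedy algorithm is strictly more accurate than regularization at every sparsity level and every redundancy. For sparse targets and large redundancy, we find the sharp recovery threshold. It exceeds that of $\ell_1$-minimization unless the nonzero coefficients have equal magnitudes.

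## 1. Introduction

The subject of this paper is the trade-off between the sparsity and the accuracy of an approximate minimizer. Given a convex function $E$ and a dictionary $\mathcal D=\{\pm g_1,\dots,\pm g_N\}$, one looks for a combination of few elements of $\mathcal D$ at which $E$ is small. A greedy algorithm adds the elements one at a time [15]. Regularization instead solves the problem

$$\min_{c\in\mathbb R^N}\ \tfrac12E\Big(\sum_j c_jg_j\Big)+\lambda\|c\|_1. \tag{1.1}$$

Dereventsov and Temlyakov [7] proved rates of convergence for a class of biorthogonal greedy algorithms, and compared these algorithms with regularization numerically, at equal sparsity. Their dictionaries are Gaussian, with $N$ five or ten times the dimension $d$, and their number of iterations is a fixed fraction of $d$. Worst-case estimates, including the more recent entropy estimates [11, 14], neither predict the curves in such experiments nor say which method is better.

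For regularized least squares this proportional regime is well understood. Donoho and Tanner [8] found the phase transition of $\ell_1$-minimization, and the exact asymptotics of (1.1) were obtained in [2, 12].

Much less is known about the greedy algorithm. Tropp and Gilbert [17] showed that it recovers a $k$-sparse target in $k$ steps if $d\ge Ck\ln N$, and Fletcher and Rangan [10] reduced $C$ asymptotically to $2$. These conditions exclude the proportional regime, where the algorithm selects many wrong elements. Zhang [18] covered that regime with non-sharp constants. Large-system predictions for a variant with a bounded number of stages were given in [9]. For generic targets, the advantage of the greedy algorithm over regularization was observed numerically in [13]. To our knowledge, no exact description of the algorithm itself was available. The difficulty is that it makes a number of discontinuous, adaptive choices comparable to the dimension.

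We obtain such a description. Biorthogonality turns the correlations of the dictionary with a suitably normalized residual into independent Brownian motions, coupled through one scalar. Time is the reciprocal of the relative error, and each iteration removes the outermost particle.

Several ingredients have precedents. The closest is [10], where Brownian motion describes the correlations of wrong elements as long as none of them is selected. Gaussian conditioning is used as in [4, 2]. Particle systems with selection at the edge, their weak formulations, and the associated obstacle problems appear in [1, 3, 5, 6]. Here both the rate of removal and the drift are unknown, and we need a separate uniqueness argument.

We treat the Euclidean objective, exact greedy selection, and Gaussian elements scaled by a common factor. The other objectives, the individual normalization of elements, and the relaxed algorithms of [7] are not covered.

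Section 2 states the limit theorem and its consequence for exact recovery. Section 3 compares the algorithm with regularization. The proofs are in Sections 4 and 5.

## 2. The Chebyshev Greedy Algorithm on Gaussian Dictionaries

### 2.1. Preliminaries

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^d$, and let $E(G)=\|f-G\|^2$.

**Chebyshev Greedy Algorithm (CGA).** Start from $G_0=0$. For $m\ge1$:

1. Let $i_m\in\{1,\dots,N\}$ be the smallest index that maximizes $|\langle E'(G_{m-1}),g_j\rangle|$.
2. Let $G_m$ minimize $E$ over $\operatorname{span}\{g_{i_1},\dots,g_{i_m}\}$.

Write $r_m=f-G_m$. Let $m_*$ be the first $m$ with $r_m=0$, and put $G_m=f$ for $m\ge m_*$. The second step gives the biorthogonality relations

$$\langle r_m,g_{i_l}\rangle=0\quad(l\le m),\qquad \langle r_m,f\rangle=\|r_m\|^2. \tag{2.1}$$

**Assumptions.** We let $d\to\infty$ and $N/d\to\beta\in(1,\infty)$. The vectors $g_0,g_1,\dots,g_N$ are independent with law $\mathcal N(0,I_d/d)$, and

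$$f=\sum_{j=0}^Nx_jg_j,\qquad x_0=\sigma\sqrt d,\quad \sigma\ge0.$$

The vector $g_0$ represents noise and is not in the dictionary. The coefficients $x_1,\dots,x_N\in[-K,K]$ are deterministic, and their empirical distribution converges to the law of a random variable $X$. Since the algorithm is homogeneous in $f$, we normalize

$$\sigma^2+\beta\,\mathbb EX^2=1.$$

### 2.2. The limit system

Let $(B_t)_{t\ge0}$ be a standard Brownian motion independent of $X$. Given a barrier $b$ and a function $M$, put, for $t\ge1$,

$$Y_t=B_t+M(t)X,\qquad \tau=\inf\{t\ge1:|Y_t|\ge b(t)\},$$

$$S(t)=\beta\,\mathbb P(\tau\le t),\qquad v(t)=\sigma^2+\beta\,\mathbb E[X^2;\tau>t].$$

A *solution* is a pair of continuous functions $b:(1,\infty)\to(0,\infty)$ and $M:[1,\infty)\to\mathbb R$, with $b(1):=b(1+)=\infty$, such that for all $t\ge1$

$$S(t)=1-\exp\Big(-\int_1^t\frac{ds}{b(s)^2}\Big), \tag{2.2}$$

$$\sigma^2M(t)+\beta\,\mathbb E[XY_t;\tau>t]=1. \tag{2.3}$$

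**Theorem 2.1.** *The system (2.2)–(2.3) has exactly one solution.*

The function $S$ increases strictly from $0$ to a limit $\alpha_*\le1$. Define a continuous function $\mathcal E$ on $[0,1]$ by

$$\mathcal E(S(t))=1/t,\qquad \mathcal E(\alpha)=0\quad\text{for }\alpha\ge\alpha_*.$$

### 2.3. Convergence results for the CGA

Our main result identifies $\mathcal E$ as the error curve of the algorithm.

**Theorem 2.2.** *Under the Assumptions,*

$$\max_{0\le m\le d}\Big|\frac{E(G_m)}{E(0)}-\mathcal E\Big(\frac md\Big)\Big|\to0\quad\text{in probability}.$$

*Moreover, if $m/d\to S(t)$, then for every continuous $\psi$*

$$\frac1d\sum_{l\le m}\psi(x_{i_l})\to\beta\,\mathbb E[\psi(X);\tau\le t]\quad\text{in probability}.$$

The second assertion describes which elements are selected. Next we consider exact recovery.

**Theorem 2.3.** *Let $\sigma=0$, and let all nonzero coefficients satisfy $|x_j|\ge\kappa$ with a fixed $\kappa>0$. Then $m_*/d\to\alpha_*$ in probability. If $\alpha_*<1$, then with probability tending to one the CGA returns the coefficients $x_1,\dots,x_N$ exactly.*

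If $\alpha_*=1$, then for every $\alpha<1$ the relative error after $\alpha d$ iterations has a positive limit. Thus $\alpha_*<1$ is necessary and sufficient for recovery within $(1-\varepsilon)d$ iterations for some $\varepsilon>0$.

## 3. Comparison with $\ell_1$-Regularization

### 3.1. Generic targets

Let $x_1=\dots=x_N=0$ and $\sigma=1$. By rotation invariance and homogeneity, this case describes any nonzero target independent of the dictionary. Now $M\equiv1$, and only equation (2.2) remains.

Let $Z$ be a standard normal variable with density $\phi$ and distribution function $\Phi$. For $\alpha\in(0,1)$ define $a>0$, $\xi>0$ and $\mu\in(0,1)$ by

$$\beta\,\mathbb P(|Z|>a)=\alpha,\qquad \xi=\frac{2\beta a\phi(a)}{1-\alpha},\qquad \mu=1-\frac{a\,\Phi(-a)}{\phi(a)},$$

and put

$$\mathcal E_1(\alpha)=\frac{(1-\alpha)^2}{1-\beta\,\mathbb E(|Z|-a)_+^2}=\frac{1-\alpha}{1+\xi\mu},\qquad \mathcal E_2(\alpha)=\frac{1-\alpha}{1+\xi+\xi^2\mu}.$$

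We use the following known result, the zero-signal case of [12] (see also [2]). For fixed $\lambda>0$, the minimizer of (1.1) has $(\alpha+o(1))d$ nonzero entries and relative error $E/E(0)=\mathcal E_1(\alpha)+o(1)$, in probability. Here $\alpha=\alpha(\lambda)$ is determined by $\lambda^2=a^2\mathcal E_1(\alpha)$.

Regularization shrinks the coefficients, so it is often followed by *refitting*: one minimizes $E$ over the span of the elements it selects. Let $E_\lambda^{\rm ref}$ be that minimum.

**Proposition 3.1.** *For all $0<\lambda_1<\lambda_2$, in probability,*

$$\int_{\lambda_1}^{\lambda_2}\frac{E_\lambda^{\rm ref}}{E(0)}\,d\lambda\to\int_{\lambda_1}^{\lambda_2}\mathcal E_2(\alpha(\lambda))\,d\lambda.$$

The greedy curve lies below both regularization curves.

**Theorem 3.1.** *For a generic target, every $\beta>1$, and every $\alpha\in(0,1)$,*

$$\mathcal E(\alpha)<\mathcal E_2(\alpha)<\mathcal E_1(\alpha).$$

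*As $\alpha\to1$, we have $\mathcal E_1\asymp(1-\alpha)^2$ and $\mathcal E_2\asymp(1-\alpha)^3$, while*

$$\mathcal E(\alpha)\le\exp\big(-(1+o(1))\ln^2(1-\alpha)\big).$$

### 3.2. Sparse targets

Let $\pi$ be a probability measure with compact support in $\mathbb R\setminus\{0\}$ and unit second moment. In the setting of Theorem 2.3, suppose that there are $(\rho+o(1))d$ nonzero coefficients, and that after multiplication by $\sqrt\rho$ their empirical law tends to $\pi$.

The recovery threshold of $\ell_1$-minimization does not depend on $\pi$. It equals $\rho=(1+o(1))/(2\ln\beta)$ as $\beta\to\infty$, see [8]. The greedy threshold depends on

$$\Lambda=\max_{a>0}\frac1{a^2}\int_{|x|\le a}x^2\,d\pi(x).$$

A truncated second moment of this kind also appears in the analysis of message passing with sublinear sparsity [16].

**Theorem 3.2.** *Fix $\pi$ and $R>0$, and let $\rho=R/(2\Lambda\ln\beta)$. For all sufficiently large $\beta$ the following hold.*

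1. *If $R<1$, then $\alpha_*\le\rho+\beta^{-\eta}<1$ with $\eta=\eta(R)>0$. Hence the CGA recovers the coefficients with probability tending to one.*
2. *If $R>1$, then $\alpha_*=1$. With probability tending to one, a positive fraction of the support is never selected.*

**Remark.** We have $\Lambda\le1$, with equality only if $|x|$ is constant $\pi$-almost everywhere. For large redundancy the CGA therefore recovers asymptotically $1/\Lambda$ times as many coefficients as $\ell_1$-minimization. For magnitudes uniform on $[\kappa,1]$, up to scale, this factor is $3/(1+\kappa+\kappa^2)$.

## 4. Proofs for Section 2

We begin with an exact representation in finite dimension. Let

$$I_m=\{0,\dots,N\}\setminus\{i_1,\dots,i_m\},\qquad v_m=\frac1d\sum_{j\in I_m}x_j^2.$$

For $m<m_*$ put

$$F_m=\frac{\|f\|\,r_m}{\|r_m\|^2},\qquad t_m=\|F_m\|^2=\frac{E(0)}{E(G_m)},\qquad Y_j^m=\sqrt d\,\langle F_m,g_j\rangle.$$

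The index $i_{m+1}$ attains $b_m:=\max_{j\in I_m\setminus\{0\}}|Y^m_j|$. By (2.1),

$$\sum_{j\in I_m}x_jY_j^m=\sqrt d\,\|f\|. \tag{4.1}$$

**Lemma 4.1 (Particle Representation Lemma).** *Let $B_0,\dots,B_N$ be standard Brownian motions, and let $\chi_m^2$ be chi-square variables with $d-m-1$ degrees of freedom, all independent of each other and of $\|f\|$. The sequence $(I_m,t_m,(Y_j^m)_{j\in I_m})$ has the law of the following recursion:*

$$t_0=1,\qquad Y_j^m=B_j(t_m)+M_mx_j,\qquad t_{m+1}=t_m+\frac{v_m\,b_m^2}{v_{m+1}\,\chi_m^2}. \tag{4.2}$$

*Here $M_m$ is determined by (4.1), and the index attaining $b_m$ is removed at each step. The recursion stops when the denominator vanishes.*

*Proof.* Let $L_m=\operatorname{span}\{f,g_{i_1},\dots,g_{i_m}\}$, and let $H_m\subset\mathbb R^{I_m}$ be the hyperplane orthogonal to $(x_j)_{j\in I_m}$. Let $A_m$ be the matrix whose columns are the projections of $\sqrt d\,g_j$, $j\in I_m$, onto $L_m^\perp$. Condition on $f$, the first $m$ selected indices and elements, and the projections of all $g_j$ onto $L_m$. We claim that $A_m$ is then a standard Gaussian vector in $L_m^\perp\otimes H_m$.

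Given $f$, the matrix with columns $\sqrt d\,g_j$ is $\sqrt d\,f\otimes x/\|x\|^2$ plus a standard Gaussian vector in $\mathbb R^d\otimes H_0$. This proves the claim for $m=0$. It also shows that $Y^0$ is a standard Gaussian vector in $H_0$ plus a multiple of $x$.

Assume the claim for $m$. The index $i=i_{m+1}$ is determined by the conditioning. Identify $H_{m+1}$ with the vectors of $H_m$ whose $i$th coordinate vanishes. A unit vector $n$ spanning $H_m\ominus H_{m+1}$ is proportional to the projection of the $i$th coordinate vector onto $H_m$. Hence $n_i^2=v_{m+1}/v_m$, and $n$ is a multiple of $x$ on $I_{m+1}$. Write

$$A_m=\zeta\otimes n+A',$$

where $\zeta$ and $A'$ are independent standard Gaussian vectors in $L_m^\perp$ and $L_m^\perp\otimes H_{m+1}$. The $i$th column of $A_m$ is $w=n_i\zeta$.

The vector $F_m$ is the unique element of $L_m$ that is orthogonal to the selected elements and satisfies $\langle F_m,f\rangle=\|f\|$. Therefore

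$$F_{m+1}=F_m-Y_i^m\,w/\|w\|^2,$$

and the algorithm terminates exactly when $w=0$. This gives the formula for $t_{m+1}$ with $\chi_m^2=\|\zeta\|^2$.

Splitting $A'$ along $\zeta$ and $L_{m+1}^\perp$ proves the claim for $m+1$. It also shows that, on $I_{m+1}$, the increment $Y^{m+1}-Y^m$ is $\sqrt{t_{m+1}-t_m}$ times a fresh standard Gaussian vector in $H_{m+1}$, plus a multiple of $x$. That multiple is fixed by (4.1). By the strong Markov property, (4.2) has the same transitions. ∎

From now on we work with the recursion (4.2). Put $\tau_j=t_m$ if $j=i_{m+1}$, and $\tau_j=\infty$ if $j$ is never selected. Define

$$\mathcal L_d=\frac1N\sum_{j=1}^N\delta_{(x_j,B_j,\tau_j)}\quad\text{on }[-K,K]\times C[0,\infty)\times[1,\infty].$$

Call $(b,M)$ a *weak solution* if $b:[1,\infty)\to(0,\infty]$ is lower semicontinuous with $b(1)=\infty$, the function $M$ is continuous, $S$ is locally Lipschitz with $S<1$, equation (2.3) holds, and

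$$\beta\,\mathbb E[Y_\tau^2;\tau\le t]=\int_1^t(1-S(s))\,ds. \tag{4.3}$$

Every solution is a weak solution. Below, time is restricted to an arbitrary interval $[1,T]$. Constants $c,C>0$ may depend on $T$, on the model, and on the solutions considered.

**Lemma 4.2.** *Every sequence of dimensions has a subsequence along which, almost surely, $\{\mathcal L_d\}$ is relatively compact and every limit point is the law of $(X,B,\tau)$ for a weak solution.*

*Proof.* Pass to a subsequence along which the following hold almost surely.

* The $(x,B)$-marginal of $\mathcal L_d$ converges to the law of $(X,B)$, and $N^{-1}\sum_{j=0}^N\sup_{t\le T}|B_j(t)|^4$ is bounded for each $T$.
* $\|f\|^2/d\to1$, and $\chi_m^2/(d-m)\to1$ uniformly in $m\le(1-\delta)d$, for each $\delta>0$.
* For large $d$, we have $t_mv_m\ge c$ for all $m<m_*$.

The first two statements are standard. The third has probability tending to one because $\|r_m\|\le\|\sum_{j\in I_m}x_jg_j\|$ and the matrix $(g_j)$ has bounded operator norm with probability tending to one. The rest of the argument is deterministic. Relative compactness follows from the convergence of the marginal.

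Consider the steps with $t_m\le T$. Then $v_m\ge c$, and (4.1) reads

$$M_mv_m=\frac{\|f\|}{\sqrt d}-\frac1d\sum_{j\in I_m}x_jB_j(t_m). \tag{4.4}$$

Thus $|M_m|\le C$ and $b_m\le CN^{1/4}$.

Next, $b_m>c_0:=1-1/\beta$ for large $d$. Indeed, at least $N-d$ particles remain at every step. If the bound failed along a subsequence, we would obtain $\mathbb P(|B_t+yX|\le c_0)\ge c_0$ for some $t\ge1$ and $y\in\mathbb R$. But this probability is at most $c_0\sqrt{2/\pi}$.

Summing (4.2) now shows that $t_m\le T$ forces $m\le(1-\delta)d$ for some $\delta=\delta(T)>0$. Hence, uniformly over these steps,

$$\frac cd\le t_{m+1}-t_m=(1+o(1))\frac{b_m^2}{d-m}=o(1). \tag{4.5}$$

Let $(X,B,\tau)$ have a limit law $\mathcal L$, and define $S$ and $v$ from this $\tau$. By (4.5), $S$ is locally Lipschitz, $S(1)=0$ and $S<1$. In particular, $\tau$ has no finite atoms. By (4.4) and uniform integrability, $t_m\to t$ implies

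$$M_m\to M(t):=\big(1-\beta\,\mathbb E[XB_t;\tau>t]\big)/v(t).$$

The function $M$ is continuous and satisfies (2.3). Multiplying (4.5) by $1-m/d$ and summing over $t_m\le t$ gives (4.3).

It remains to show that $\tau$ is a hitting time. Define

$$b(t)=\sup\{|w(t)+M(t)x|:\ (x,w,s)\in\operatorname{supp}\mathcal L,\ s>t\}.$$

This function is positive and lower semicontinuous, and $b(1)=\infty$. By definition, almost surely $|Y_t|\le b(t)$ for all $t<\tau$. Every point of the support is a limit of particles, and the selected particle is always outermost. Hence $|Y_\tau|\ge b(\tau)$ almost surely on $\{\tau<\infty\}$.

If the barrier were hit before $\tau$, then for some rational $t$ one of the two variables $\sup_{1\le s\le t}(\pm Y_s-b(s))$ would vanish. Each equals $\pm B_1$ plus a variable independent of $B_1$, so this has probability zero. ∎

Write $q=S'/\beta$ for the density of $\tau$, and $\mathbb E_t$ for expectation given $\tau=t$. Note that (2.3) gives $M(1)=1$.

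**Lemma 4.3.** *Every weak solution is a solution. The function $M$ is locally Lipschitz, and*

$$b(t)\le b(s)+C(t-s)^{1/3}\qquad(s<t), \tag{4.6}$$

$$v'=-S'\,\mathbb E_tX^2,\qquad vM'=S'\,\mathbb E_t[XY_\tau],\qquad |M'|\le Cbq\le C/b. \tag{4.7}$$

*If $\Psi(z)=\mathbb P(|B_1+X|>z)$, then $b(1+h)-\Psi^{-1}(h)\to0$ as $h\downarrow0$.*

*Proof.* Equation (2.3) implies $v>0$ and, by optional stopping,

$$M(t)v(t)=1+\beta\,\mathbb E[XB_\tau;\tau\le t]. \tag{4.8}$$

The function $v$ is Lipschitz. So is the right-hand side of (4.8), by (4.3) and $|B_\tau|\le C+Y_\tau^2$. Thus $M$ is Lipschitz. Consequently, the oscillation of $Y$ on an interval of length $h$ exceeds $h^{1/3}$ with probability at most $C\exp(-ch^{-1/3})$.

By (4.3) and the Cauchy–Schwarz inequality, $\mathbb P(\tau\in J)\ge c|J|^2$ for every interval $J\subset[1,T]$. Let $h=t-s$ be small. Some path stopped in $[s+h/2,s+3h/4]$ then has oscillation at most $h^{1/3}$ on $[s,t]$. At its stopping time $s_1$ we get $b(s_1)\le b(s)+h^{1/3}$. Repeating this from $s_1$ produces $s_n\uparrow t$ with $b(s_n)\le b(s)+5h^{1/3}$. Lower semicontinuity gives (4.6) for small $h$, and subdivision gives it in general.

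Since $b(\tau)<\infty$, the barrier is finite on a dense set. By (4.6) and lower semicontinuity, it is finite and right-continuous on $(1,\infty)$. Suppose it is not left-continuous at $t$. By (4.6), $b>b(t)+\eta$ on some interval $[t-h,t)$, with $\eta>0$. For small $h$, with positive probability $\tau>t-h$ and $|Y_{t-h}|<b(t)+\eta/2$. With positive probability such a path then stays in $|z|<b(t)+\eta$ and ends with $|Y_t|>b(t)$. This gives $\mathbb P(\tau=t)>0$, a contradiction.

Hence $b$ is continuous and $|Y_\tau|=b(\tau)$. Equation (4.3) becomes $b^2S'=1-S$, which is (2.2). Differentiating (4.8) gives (4.7).

For the last assertion, fix $\eta>0$ and write $b=b(1+h)$, which tends to infinity as $h\downarrow0$. Gaussian tails and $|X|\le K$ give $z^2\Psi(z)=o(\Psi(z-\eta))$ as $z\to\infty$.

Outside the event of large oscillation, $|Y_1|>b+\eta$ implies $\tau\le1+h$. So $\Psi(b+\eta)\le Ch$, and therefore $\Psi(b+2\eta)\le h$ for small $h$. Outside the same event, $\tau\le1+h$ implies $|Y_1|>b-\eta$, by (4.6). Then (4.3) gives $ch\le Cb^2\Psi(b-\eta)+o(h)$, so $h\le\Psi(b-2\eta)$. Thus $|b-\Psi^{-1}(h)|\le2\eta$. ∎

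Extend a solution to $[1/2,1]$ by $M=1$ and $b=\infty$. For $|x|\le K$, let $\mathbb P_x$ be the law of $B+Mx$, and let $p_x(t,\cdot)$ be the density of $Y_t$ on $\{\tau>t\}$ under $\mathbb P_x$.

This density vanishes for $|z|\ge b(t)$ and is at most $Ce^{-cz^2}$. In the open set $|z|<b(t)$ it is continuous, and it solves the heat equation in the variable $z-M(t)x$. It is log-concave in $z$ by Prékopa's theorem, since survival is a convex constraint on a Gaussian path.

Let $\mathcal H=\partial_t-\frac12\partial_z^2$ and $U(t,z)=\mathbb P(\tau>t,|Y_t|>z)$ for $z>0$. The function $U$ is continuous, and it is positive exactly when $z<b(t)$. Itô's formula gives, in the sense of distributions,

$$\mathcal HU=D-q(t)\,\mathbb P(|Y_\tau|>z\mid\tau=t),\qquad D=M'\,\mathbb E\big[X\big(p_X(t,z)-p_X(t,-z)\big)\big]. \tag{4.9}$$

The same formula holds for any other stopping time with a locally bounded density. Put $4r_0=\min\{1,\inf_{[1,T]}b\}$.

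**Lemma 4.4.** *For $1<t\le T$ and $|x|\le K$:*

1. *there is $z_*\in[-r_0,r_0]$ with $p_x(t,z_*)\ge c$;*
2. *$p_x(t,z)^2\le C\,\mathbb Ep_X(t,z)$ for all $z$;*
3. *$\mathbb E\sup_{|z|\ge b(t)-r}p_X(t,z)\le Cr/b(t)$ for $0<r\le r_0$.*

*Proof.* Since $M$ is Lipschitz, the Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\mathbb P_x(A)^2\le C\,\mathbb P_{x'}(A)\,\mathbb P_{2x-x'}(A)$$

for $|x|,|x'|\le K$ and every event $A$ determined by the path on $[1,T]$. The event $\{\sup_{[1,T]}|Y|\le r_0\}$ has positive $\mathbb P_0$-probability, so its $\mathbb P_x$-probability is bounded below uniformly in $x$. This proves 1. Taking $A=\{\tau>t,\ Y_t\in J\}$ and shrinking the interval $J$ gives $p_x^2\le Cp_{x'}$, which proves 2.

For 3 we use the standard quadratic growth argument for obstacle problems. By (4.6), $b(t)\le Cb(s)$ for $s\le t$. Hence (4.7) and (4.9) give $|\mathcal HU|\le C/b(t)$ at all times up to $t$. For $r\le2r_0$ put

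$$\mathcal C_r=[t-r^2,t]\times[b(t)-r,b(t)+r],\qquad \Gamma(r)=\sup_{\mathcal C_r}U.$$

Let $u\ge0$ solve $\mathcal Hu=0$ in $\mathcal C_r$, with the values of $U$ on the parabolic boundary. Then $|U-u|\le Cr^2/b(t)$. Since $U(t,b(t))=0$, Harnack's inequality gives $u\le C_\eta r^2/b(t)$ on the part of $\mathcal C_{r/2}$ where time is at most $t-\eta r^2$. Also, $|\partial_tu|\le C\Gamma(r)/r^2$ on $\mathcal C_{r/2}$. Choosing $\eta$ small, we obtain

$$\Gamma(r/2)\le Cr^2/b(t)+\Gamma(r)/8.$$

Markov's inequality gives $\Gamma(2r_0)\le C/b(t)$. By iteration, $\Gamma(r)\le Cr^2/b(t)$.

Finally, log-concavity, assertion 1, and the boundedness of $p_x$ imply $p_x(t,\pm z')\ge c\,p_x(t,\pm z)$ for $r_0\le z'\le z$. Integrating over $z'\in[b(t)-2r,b(t)-r]$ bounds the expectation in 3 by $C\Gamma(2r)/r$. ∎

**Lemma 4.5 (Uniqueness Lemma).** *Any two solutions $(b,M)$ and $(\tilde b,\tilde M)$ coincide.*

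*Proof.* Suppose that they agree on $[1,s_0]$, where $s_0\ge1$. By continuity, it suffices to extend the agreement to $[1,s_0+h]$ for some $h>0$. Put

$$\varepsilon=\sup_{(s_0,s_0+h]}\big(|b-\tilde b|+|M-\tilde M|\big).$$

Then $\varepsilon\to0$ as $h\to0$. For $s_0=1$ this follows from the last assertion of Lemma 4.3. Assume $\varepsilon>0$. The constants below do not depend on $h$.

Realize both solutions with the same $(X,B)$. Define $\hat p_x$, $\hat U$ and $\hat D$ using the process $Y$ of the first solution and the stopping time $\tilde\tau$ of the second. Thus

$$\hat p_x(t,z)=\tilde p_x\big(t,\,z+(\tilde M-M)(t)x\big).$$

Put $\Delta=\mathbb E|p_X-\hat p_X|$, so that $\Delta(s_0,\cdot)=0$. Fix $t\in(s_0,s_0+h]$ and let $r=(K+2)\varepsilon$.

*Step 1: a uniform estimate.* We show that

$$\sup_{[s_0,t]\times\mathbb R}\Delta\le C\varepsilon/b(t). \tag{4.10}$$

Outside $\Omega=\{(s,z):|z|<b(s)-r\}$ this follows from Lemma 4.4(3) and (4.6). In $\Omega$ the functions $p_x$ and $\hat p_x$ solve the same linear equation, so the modulus of their difference is a subsolution. Averaging gives

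$$\mathcal H\Delta\le-\partial_zV\ \text{ in }\Omega,\qquad V=M'\,\mathbb E\big[X|p_X-\hat p_X|\big],\qquad |V|\le C\Delta. \tag{4.11}$$

Let $P$ solve $\mathcal HP=\partial_zV$ on the whole line, with zero data at $s_0$. Duhamel's formula gives $|P|\le C\sqrt h\,\sup\Delta$. The function $\Delta+P$ is a subsolution in $\Omega$, and $\Delta$ vanishes at infinity. By the maximum principle,

$$\sup\Delta\le C\varepsilon/b(t)+C\sqrt h\,\sup\Delta.$$

This proves (4.10) for small $h$.

*Step 2: the drift.* Let $\ell=C(t-s_0)^{1/3}+2r$, with $C$ from (4.6). Take a smooth cutoff equal to $1$ for $|z|\le b(t)-2\ell$ and to $0$ for $|z|\ge b(t)-\ell$. Its support lies in $\Omega$ throughout $[s_0,t]$. Testing (4.11) against it gives

$$\int_{|z|\le b(t)-2\ell}\Delta(t,z)\,dz\le C\,\frac{t-s_0}{\ell}\,\sup\Delta.$$

The rest of the support of $\Delta(t,\cdot)$ has length at most $C\ell$, and $|z|\le b(t)+r$ on the whole support. Hence, by (4.10),

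$$\int(1+|z|)\Delta(t,z)\,dz\le\omega\varepsilon,\qquad \omega:=C(h^{1/3}+\varepsilon). \tag{4.12}$$

Subtracting the two equations (2.3) gives $(M-\tilde M)\tilde v=\beta\,\mathbb E\big[X\int z(\hat p_X-p_X)\,dz\big]$. Therefore

$$|M(t)-\tilde M(t)|\le C\omega\varepsilon. \tag{4.13}$$

*Step 3: decay near the barrier.* Given $A>0$, we can choose $z_0\in(r_0,b(s_0))$ such that, for all small $h$,

$$p_x(s,\pm(z+y))\le e^{-Ay}p_x(s,\pm z) \tag{4.14}$$

whenever $z\ge z_0$, $y\ge0$, $|x|\le K$ and $s\in[s_0,s_0+h]$. By log-concavity and Lemma 4.4(1), it is enough to have $p_x(s,\pm z_0)\le ce^{-2Az_0}$. If $s_0=1$, the Gaussian bound gives this for large $z_0$. If $s_0>1$, Lemma 4.4(2) and (3) give it for $z_0$ close to $b(s_0)$.

*Step 4: the barrier.* Let $\gamma=C_0\varepsilon$, where $C_0$ is chosen below, and let $\delta=\varepsilon/2$. Apply Step 3 with $A=8C_0$, and fix $z_1\in(z_0,b(s_0))$. For small $h$ we have $\delta\le z_1-z_0$ and $e^{-A\delta}=e^{-4\gamma}\le1-2\gamma$. On $[s_0,s_0+h]\times[z_1,\infty)$ consider

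$$W(s,z)=U(s,z)-(1-\gamma)\,\hat U(s,z-\delta).$$

By (4.14),

$$W(s,z)\le-\gamma\,U(s,z-\delta)+\int\Delta(s,y)\,dy.$$

Thus $W\le0$ at $s=s_0$. Since $U(s,z_1)$ is bounded below and $\omega\to0$, estimate (4.12) gives $W\le0$ at $z=z_1$ for small $h$. Also, $W\to0$ as $z\to\infty$.

By (4.14), all the differences $(1-\gamma)p_x(s,\pm(z-\delta))-p_x(s,\pm z)$ are nonnegative. Their sum over the two signs, averaged over $x$, differs from $\partial_zW$ by at most $2\sup\Delta(s,\cdot)$. It follows that

$$|D(s,z)-(1-\gamma)\hat D(s,z-\delta)|\le K|M'|\big(|\partial_zW|+4\sup\Delta(s,\cdot)\big)\le C|\partial_zW|+Cq\varepsilon,$$

where we used (4.7) and (4.10). Equation (2.2) gives $\tilde q\le(1+C\varepsilon)q$. Where $W>0$ we have $z<b(s)$, so the conditional probability in (4.9) for $U$ equals one. Hence, on $\{W>0\}$,

$$\mathcal HW\le-q+(1-\gamma)\tilde q+C|\partial_zW|+Cq\varepsilon\le C|\partial_zW|+(C_1\varepsilon-\gamma)q.$$

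The constant $C_1$ does not depend on $C_0$, so we take $C_0=C_1$.

Since $\mathcal HW$ is bounded, $W$ has locally square integrable derivatives $\partial_sW$ and $\partial_z^2W$. For $\eta>0$, multiply the last inequality by $(W-\eta)_+$ and integrate in $z$. This gives

$$\frac d{ds}\int(W-\eta)_+^2\,dz\le C\int(W-\eta)_+^2\,dz.$$

By Gronwall's lemma, $W\le0$.

Now $\hat U(s,z)=0$ for $z\ge\tilde b(s)+K|M(s)-\tilde M(s)|$. Therefore $b\le\tilde b+K|M-\tilde M|+\varepsilon/2$. Exchanging the two solutions and using (4.13), we obtain $\varepsilon\le\varepsilon/2+C\omega\varepsilon$. This is impossible for small $h$. ∎

*Proof of Theorems 2.1 and 2.2.* Lemmas 4.2 and 4.3 give existence, and Lemma 4.5 gives uniqueness. All limit points in Lemma 4.2 therefore coincide, so $\mathcal L_d$ converges in probability to the law of $(X,B,\tau)$. In particular, $d^{-1}\#\{m:t_m\le t\}\to S(t)$ for every $t$.

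Since $S$ is strictly increasing and $t_m=E(0)/E(G_m)$, the relative error after $\lfloor\alpha d\rfloor$ steps tends to $\mathcal E(\alpha)$ for each $\alpha\in[0,1]$. Monotonicity and the continuity of $\mathcal E$ make the convergence uniform. The second assertion of Theorem 2.2 follows from the convergence of the $(x,\tau)$-marginal. ∎

*Proof of Theorem 2.3.* Theorem 2.2 gives $m_*\ge(\alpha_*-o(1))d$, and $m_*\le d$ almost surely. It remains to treat the case $\alpha_*<1$. Fix $\alpha\in(\alpha_*,1)$.

For a fixed set $J$ of at most $\alpha d$ indices, the squared distance from $f$ to $\operatorname{span}\{g_j\}_{j\in J}$ equals $d^{-1}\sum_{j\notin J}x_j^2$ times a chi-square variable with $n=d-|J|$ degrees of freedom. That variable is below $\varepsilon n$ with probability at most $(e\varepsilon)^{n/2}$. A union bound over at most $2^N$ sets shows that, with probability tending to one,

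$$\|r_m\|^2\ge c\,d\,v_m\qquad\text{for all }m\le\min\{m_*,\alpha d\}. \tag{4.15}$$

On the other hand, by (2.1),

$$\|r_m\|^2=\sum_{j\in I_m}x_j\langle r_m,g_j\rangle\le\frac{d\,v_m}{\kappa}\max_{j\ge1}|\langle r_m,g_j\rangle|.$$

So the maximum is at least $c\kappa$ unless $r_m=0$. With probability tending to one, all $\|g_j\|\le2$. Each such step then reduces $\|r_m\|^2$ by at least $c^2\kappa^2/4$.

At step $\lfloor\alpha_*d\rfloor$ we have $\|r_m\|^2=o(d)$, so the algorithm terminates within $o(d)$ further steps. By (4.15) it has then selected the whole support. The selected elements are linearly independent, so the coefficients are recovered exactly. ∎

## 5. Proofs for Section 3

Both comparisons rest on a conservation law for the limit system.

**Lemma 5.1.** *The solution satisfies*

$$M(t)^2v(t)+\beta\,\mathbb E[B_t^2;\tau\le t]=t, \tag{5.1}$$

$$1+\int_1^tM'(s)^2\,ds\le\frac1{v(t)}. \tag{5.2}$$

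*Proof.* Both relations are equalities at $t=1$. By the strong Markov property, $\mathbb E[B_t^2;\tau\le t]=\mathbb E[B_\tau^2+t-\tau;\tau\le t]$. By (4.7), the derivative of the left-hand side of (5.1) is

$$S'\,\mathbb E_t\big[2MXY_\tau-M^2X^2+B_\tau^2\big]+S=S'b^2+S=1.$$

Also, by (4.7) and the Cauchy–Schwarz inequality,

$$(M')^2\le\frac{(S')^2b^2\,\mathbb E_tX^2}{v^2}=(1-S)\Big(\frac1v\Big)'\le\Big(\frac1v\Big)'.\qquad∎$$

For the generic case, write $\partial=(1-\alpha)\,d/d\alpha$. Direct differentiation gives

$$\partial a=-a/\xi,\qquad \partial\xi=\xi+a^2-1,\qquad \partial(\xi\mu)=\xi\mu+1-2\mu. \tag{5.3}$$

*Proof of Proposition 3.1.* Almost surely, the minimizer of (1.1) is continuous and piecewise linear in $\lambda$. Let $E_\lambda$ be its error. On each linear piece, the optimality conditions express the residual as the orthogonal sum of the refitted residual and $\lambda$ times a fixed vector. Hence

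$$d(\lambda^{-2}E_\lambda)=E_\lambda^{\rm ref}\,d(\lambda^{-2}).$$

By the result quoted in Section 3.1, $\lambda^{-2}E_\lambda/E(0)\to a^{-2}$. The functions $E_\lambda^{\rm ref}/E(0)$ take values in $[0,1]$, so they converge weakly in $\lambda$, in probability, to $d(a^{-2})/d(a^{-2}\mathcal E_1^{-1})$. By (5.3), the reciprocal of this derivative is

$$\frac1{\mathcal E_1}+\frac\xi2\,\partial\Big(\frac1{\mathcal E_1}\Big)=\frac{1+\xi\mu+\xi(1+\xi\mu-\mu)}{1-\alpha}=\frac1{\mathcal E_2}.\qquad∎$$

*Proof of Theorem 3.1.* Since $\mu<1$, the ratio

$$\nu:=\frac{\mathcal E_2}{\mathcal E_1}=\frac{1+\xi\mu}{1+\xi+\xi^2\mu}$$

lies in $(0,1)$. For the other inequality it suffices to consider $\alpha=S(t)$. Put $\theta=b(t)/\sqrt t$. Equations (2.2) and (5.3) give

$$\partial\ln\frac1{\mathcal E}=\theta^2,\qquad \partial\ln\frac1{\mathcal E_2}=3(1-\nu)+\nu a^2. \tag{5.4}$$

Define

$$k(y)=\mathbb E\big[1-Z^2\,\big|\,|Z|<y\big]=\frac{2y\phi(y)}{2\Phi(y)-1}.$$

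On $\{\tau>t\}$, the density of $B_t/\sqrt t$ is $\phi(z)$ times the survival probability of a Brownian bridge. This probability vanishes for $|z|\ge\theta$ and is nonincreasing in $|z|$, by Anderson's inequality. Using (5.1) with $M=v=1$, we obtain

$$k(\theta)\le\mathbb E\big[1-B_t^2/t\,\big|\,\tau>t\big]=\frac{1-\alpha-\mathcal E(\alpha)}{\beta-\alpha}. \tag{5.5}$$

Suppose that $\mathcal E(\alpha)\ge\mathcal E_2(\alpha)$ at some $\alpha>0$. We have $1-\alpha-\mathcal E_2=(1-\alpha)\xi\nu$ and $(1-\alpha)\xi=(\beta-\alpha)k(a)$. So (5.5) yields $k(\theta)\le\nu k(a)$. Now use the expansions

$$\frac1{k(y)}=\sum_{n\ge0}\frac{y^{2n}}{(2n+1)!!},\qquad \frac{3-y^2}{k(y)}=3-\sum_{n\ge2}\frac{(2n-2)\,y^{2n}}{(2n+1)!!}.$$

The first shows that $\theta>a$. We claim that $3-\theta^2<\nu(3-a^2)$. For $a^2\ge3$ this follows from $\theta>a$ and $\nu<1$. For $a^2<3$, the second expansion gives

$$3-\theta^2<(3-a^2)\frac{k(\theta)}{k(a)}\le\nu(3-a^2).$$

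By (5.4), the function $\ln(\mathcal E_2/\mathcal E)$ therefore has positive derivative wherever it is nonpositive. It tends to zero as $\alpha\to0$, so it is positive for all $\alpha>0$.

As $\alpha\to1$, the quantities $a$ and $\mu$ have positive limits, and $\xi\asymp(1-\alpha)^{-1}$. This gives the orders of $\mathcal E_1$ and $\mathcal E_2$. Finally, (5.5) gives $k(\theta)\le(1-\alpha)/(\beta-1)$, so $\theta^2\ge(2+o(1))\ln\frac1{1-\alpha}$. Integrating the first equation in (5.4) completes the proof. ∎

*Proof of Theorem 3.2.* In this proof, constants do not depend on $\beta$ or $t$. Put $L=1/(\rho\Lambda)=2\ln\beta/R$. By the definition of $\Lambda$,

$$\beta\,\mathbb E[X^2;|X|\le y]\le y^2/L\qquad(y>0), \tag{5.6}$$

with equality at some $y=y_0$. The nonzero values of $|X|$ are at least $c\sqrt L$, and $\beta\,\mathbb P(X\ne0)=\rho$.

*The case $R<1$.* Choose $\delta>0$ with $1-2\delta>R$. Let $[1,t_*)$ be the maximal interval on which $M^2v>(1-\delta)t$. We derive two lower bounds for $b$ on this interval.

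First, a surviving particle satisfies $|MX|\le b+|B_t|$. By (5.6) and independence, $v\le(b+\sqrt t)^2/(LM^2)$. Hence, for large $\beta$,

$$b(t)\ge\sqrt{(1-2\delta)Lt}.$$

Second, (2.3) and the Cauchy–Schwarz inequality give $|Mv-1|\le\sqrt{\rho tv}$. Thus $\sqrt{tv/2}\le1+\sqrt{\rho tv}$, and so $tv\le4$ for large $\beta$. Equation (2.3) also gives $1\le bv/(c\sqrt L)$. Together these bounds yield

$$b(t)\ge\sqrt{(1-2\delta)L}\ \max\{\sqrt t,\ c't\}.$$

The Gaussian process $B_t/\max\{\sqrt t,c't\}$, $t\ge1$, is almost surely bounded and has variances at most one. By the Borell–TIS inequality,

$$\mathbb P_0(\tau<t_*)\le2\exp\Big(-\tfrac12\big(\sqrt{(1-2\delta)L}-C\big)^2\Big)\le\beta^{-1-\eta}$$

for some $\eta=\eta(R)>0$ and large $\beta$. Separating zero and nonzero coefficients and applying Hölder's inequality, we get, for $t<t_*$,

$$\beta\,\mathbb E[B_t^2/t;\tau\le t]\le\rho+C\beta^{-\eta/2}\le\delta/2.$$

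By (5.1), $M^2v\ge(1-\delta/2)t$ on $[1,t_*)$. Hence $t_*=\infty$, and $\alpha_*\le\rho+\beta^{-\eta}$. Theorem 2.3 gives exact recovery.

*The case $R>1$.* Choose $\delta>0$ with $(1-\delta)R>1$, and put $\bar v=y_0^2/L\le1$. Suppose that $v(t)=(1-\delta)\bar v$ for some $t$.

By (5.2), the shift $xM$ on $[1,t]$ has Cameron–Martin norm at most $|x|/\sqrt{v(t)}$. Also, $\mathbb P_0(\tau\le t)\le1/(\beta-\rho)$, because $S<1$. For $|x|\le y_0$, the Neyman–Pearson lemma therefore gives

$$\mathbb P_x(\tau\le t)\le\Phi\Bigg(\Phi^{-1}\Big(\frac1{\beta-\rho}\Big)+\sqrt{\frac{2\ln\beta}{(1-\delta)R}}\ \Bigg).$$

The right-hand side tends to zero as $\beta\to\infty$. Hence $v(t)\ge(1-o(1))\bar v$, a contradiction for large $\beta$. By continuity, $v(t)>(1-\delta)\bar v$ for all $t$.

If $\alpha_*<1$, then (4.15) and Theorem 2.2 would give $v(t)\to0$. Thus $\alpha_*=1$. Finally, after $(1-\varepsilon)d$ iterations we have $v_m\ge(1-\delta)\bar v-o(1)$, and the remaining iterations reduce $v_m$ by at most $K^2\varepsilon$. Taking $\varepsilon$ small shows that a positive fraction of the support is never selected. ∎

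## References

1. R. Atar, *A weak formulation of free boundary problems and its application to hydrodynamic limits of particle systems with selection*, Ann. Probab. 53 (2025).
2. M. Bayati and A. Montanari, *The LASSO risk for Gaussian matrices*, IEEE Trans. Inform. Theory 58 (2012).
3. J. Berestycki, É. Brunet, J. Nolen, and S. Penington, *A free boundary problem arising from branching Brownian motion with selection*, Trans. Amer. Math. Soc. 374 (2021).
4. E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. 325 (2014).
5. X. Chen, L. Cheng, J. Chadam, and D. Saunders, *Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions*, Ann. Appl. Probab. 21 (2011).
6. A. De Masi, P. A. Ferrari, E. Presutti, and N. Soprano-Loto, *Hydrodynamics of the N-BBM process*, in: Stochastic Dynamics Out of Equilibrium, Springer, 2019.
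7. A. V. Dereventsov and V. N. Temlyakov, *Biorthogonal greedy algorithms in convex optimization*, arXiv:2001.05530.
8. D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc. 22 (2009).
9. D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck, *Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit*, IEEE Trans. Inform. Theory 58 (2012).
10. A. K. Fletcher and S. Rangan, *Orthogonal matching pursuit: a Brownian motion analysis*, IEEE Trans. Signal Process. 60 (2012).
11. Y. Li and G. Zhang, *Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces*, arXiv:2612.28766.
12. L. Miolane and A. Montanari, *The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning*, Ann. Statist. 49 (2021).
13. Y. Nakanishi-Ohno, T. Obuchi, M. Okada, and Y. Kabashima, *Sparse approximation based on a random overcomplete basis*, J. Stat. Mech. (2016).
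14. J. W. Siegel and J. Xu, *Optimal convergence rates for the orthogonal greedy algorithm*, IEEE Trans. Inform. Theory 68 (2022).
15. V. N. Temlyakov, *Greedy approximation in convex optimization*, Constr. Approx. 41 (2015).
16. K. Takeuchi, *Generalized approximate message-passing for compressed sensing with sublinear sparsity*, IEEE Trans. Inform. Theory 71 (2025).
17. J. A. Tropp and A. C. Gilbert, *Signal recovery from random measurements via orthogonal matching pursuit*, IEEE Trans. Inform. Theory 53 (2007).
18. T. Zhang, *Sparse recovery with orthogonal matching pursuit under RIP*, IEEE Trans. Inform. Theory 57 (2011).
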